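# A Sharp Computational Threshold for Matrix Completion with Social and Item Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study efficient matrix completion when a social graph and an item similarity graph each have about $k$ clusters, and members of a cluster need not agree. For binary ratings with typical and atypical members, we give a polynomial-time algorithm that recovers the matrix exactly above an explicit threshold of order $n\sqrt k$. Below the same threshold, with the same constant, every polynomial estimator of degree $o(k)$ has asymptotically trivial error. Yet $O(n\log n)$ ratings suffice information-theoretically when $k\le\sqrt n$, and they suffice in polynomial time if the table of nominal ratings is known. We also prove matching bounds, up to logarithmic factors, for all bounded matrices whose clusters span low-dimensional subspaces.

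## I. Introduction

Recommender systems often have access to a social graph on their users and a similarity graph on their items. A line of work starting with Ahn et al. [1] measures the value of such graphs by the number of ratings they save. Zhang, Tan and Suh [2] studied the information-theoretic limit with two graphs. Zhang, Suh, Suh and Tan [3] then gave an algorithm, MC2G, that is order-optimal over a wide range of parameters, runs in quasilinear time, and is not told the table of nominal ratings. These results suggest that whatever the graphs make possible can also be done efficiently.

The guarantees in [3] assume that the number of clusters is fixed and that all members of a cluster have the same nominal ratings. Real networks have many communities, whose members may share interests without sharing opinions. We show that dropping both assumptions creates a polynomial gap between unrestricted estimators and low-degree polynomials, even when the graphs reveal every cluster perfectly.

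We consider $n$ users in $k_1$ clusters and $m\asymp n$ items in $k_2\asymp k_1=:k$ clusters. In our *general model*, the rows of each user cluster span at most $h$ dimensions, and so do the columns of each item cluster. In its simplest case, the *signed model*, a user or item either follows the ratings of its cluster or reverses them.

### A. Main contributions

1. For the signed model, we identify the threshold
$$S^*=\frac{\sqrt{mn\,(1-I_1)(1-I_2)}}{(1-2\theta)^2\,\big(k_1^{-1/2}+k_2^{-1/2}\big)},\tag{1}$$
where $\theta$ is the noise level and $I_1,I_2$ are the qualities of the graphs. A new polynomial-time algorithm, NEST, recovers the matrix from $(1+\epsilon)S^*$ ratings. It counts paths along which the unknown table entries cancel like nested brackets.

2. We show that with $(1-\epsilon)S^*$ ratings, no polynomial of degree $o(k)$ asymptotically improves on the zero estimator.

3. We show that $O((n+k^2)\log n)$ ratings suffice with unlimited time, or in polynomial time when the table is known. For $k=\sqrt n$, the comparison is between $n\log n$ and $n^{5/4}$. We also give the tradeoff between these extremes.

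4. For the general model, we show that efficient completion has sample complexity $nh\sqrt k+h^2k^2$ up to logarithms, with the converse again for low-degree polynomials. Without computational limits, $nh+h^2k^2$ suffices up to a logarithm.

### B. Related works

Atypical items were introduced in [2, Model 2], for two clusters. Graphs whose clusters contain subgroups were studied by Elmahdy et al. [4]. The signed model combines these ideas. It is an instance of the general model of [3], with $2k_1$ and $2k_2$ groups, whose numbers now grow with $n$.

Computational gaps are known for biclustering [5], [6] and for mixtures with many components [7]. There the difficulty is to find the clusters, whereas here the graphs supply them. Our gap comes from the unknown table. In contrast, unknown parameters do not move the exact recovery threshold of a stochastic block model (SBM) with a fixed number of communities [8]. The closest analogues of our gap occur in tensor completion and random XOR [9], [10]. In those problems, each increase in the running-time exponent saves samples. Here the threshold is sharp and stays fixed for all degrees $o(k)$.

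We use the low-degree estimation framework of Schramm and Wein [11], in which Sohn and Wein [12] obtained sharp thresholds for other models. Our converse adapts information percolation [13], [14] to polynomials. Self-avoiding walks were used for block models in [15], [16], and our use of color coding [17] follows [16]. Our estimator for the general model uses the diagonal-deletion and projection ideas of [18], [19].

Low-degree bounds are standard evidence of hardness. They do not rule out every polynomial-time algorithm, and the heuristic has counterexamples [20], [21]. None of the theorems below relies on a conjecture.

### C. Outline

Section II gives the model, and Section III describes NEST. Section IV states the results, which are proved in Sections V–VII and the appendices.

## II. Problem statement

Users form clusters $\mathcal U_1,\dots,\mathcal U_{k_1}$ of size $s_1=n/k_1$, with label function $\sigma$. Items form clusters $\mathcal I_1,\dots,\mathcal I_{k_2}$ of size $s_2=m/k_2$, with label function $\tau$. We call users *type 1* and items *type 2*, and write $k=k_1$ and $s=s_1$.

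Throughout, $m/n$ and $k_1/k_2$ are bounded away from zero and infinity, $n$ is large, and $k\le n^{2/3-\delta}$ for a fixed $\delta>0$. (Beyond $n^{2/3}$, the number of table entries exceeds $n\sqrt k$.) Positive constants $c,C$ may depend on these bounds and on the fixed parameters $\epsilon,\theta,I_1,I_2$.

In the **general model** $\mathcal M_h$, the nominal matrix $\mathsf N$ lies in $[-1,1]^{n\times m}$. The rows indexed by each $\mathcal U_a$ have rank at most $h$, as do the columns indexed by each $\mathcal I_b$. The personalized ratings $V_{ij}\in[-1,1]$ are independent with means $\mathsf N_{ij}$.

In the **signed model**,
$$\mathsf N_{ij}=u_i\,z_{\sigma(i)\tau(j)}\,v_j,$$
where $u\in\{\pm1\}^n$, $v\in\{\pm1\}^m$ and the *table* $z\in\{\pm1\}^{k_1\times k_2}$ are unknown. Independently for each entry, $V_{ij}=-\mathsf N_{ij}$ with probability $\theta\in(0,1/2)$, and $V_{ij}=\mathsf N_{ij}$ otherwise. We put $\mu=1-2\theta$.

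### A. Observations

1. Each rating is observed independently with probability $p$. The matrix $\mathsf U$ contains the observed ratings and is zero elsewhere.
2. The social graph $G_1$ and the item graph $G_2$ have independent edges. In $G_t$, nodes in different clusters are joined with probability $\gamma_t$. Nodes in the same cluster are joined with probability $\alpha_t$ if their signs agree, and $\beta_t\le\alpha_t$ otherwise. In the general model, $\alpha_t=\beta_t$.

We assume that $\alpha_t\to0$, $s_t\beta_t\to\infty$, and
$$s_t(\sqrt{\alpha_t}-\sqrt{\beta_t})^2\to I_t\in[0,1).$$
The *quality* $I_t$ is the Kesten–Stigum ratio for the signs within one cluster.

We also assume that the clusters can be recovered exactly from the graphs in polynomial time, with high probability (w.h.p.). For example, connected components suffice if $\gamma_t=0$ and $s_t\beta_t\ge3\log n$. By [22, Theorem 1], a convex program suffices if
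$$(\beta_t-\gamma_t)/\sqrt{\beta_t}\ge C\max\{\sqrt n/s,\ (\log n)^2/\sqrt s\}.$$

### B. Objective

An estimator achieves *exact recovery* if $\max_{u,v,z}\mathbb P(\widehat{\mathsf N}\ne\mathsf N)\to0$. Its mean squared error is $\mathrm{MSE}=\mathbb E\|\widehat{\mathsf N}-\mathsf N\|_F^2/(mn)$.

**Definition 1.** An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the observed ratings and the edge indicators. The coefficients may depend arbitrarily on the true clusters and on the set of observed positions.

## III. NEST: An efficient algorithm based on nested paths

NEST is designed for the signed model. It uses the scalars $p,\theta,\alpha_t,\beta_t,I_t,\epsilon$, but no information about $u$, $v$ or $z$.

### A. Information splitting

Suppose $mnp\ge(1+\epsilon)S^*$. Put $p_0=(1+\epsilon/2)S^*/(mn)$ and $p'=\epsilon S^*/(8mn)$. We assign each observed rating independently to at most one of five parts $\mathsf U^{(0)},\dots,\mathsf U^{(4)}$, so that their sampling rates are $p_0,p',p',p',p'$.

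Given the earlier parts, the entries of a later part at unused positions are independent. Each is present with a common probability $p''\ge p'$. The total rate tends to zero and $s\ge n^{1/3}$, so the Chernoff bound gives w.h.p.
$$\text{every node has }o(s)\text{ used positions in each cluster of the other type.}\tag{2}$$

### B. Algorithm description

A *link* is a user–item pair (a *rating link*) or a pair in one cluster (a *graph link*). Its sign $X_e$ is $\mathsf N_{ij}$, $u_iu_{i'}$ or $v_jv_{j'}$, respectively. For rating links, set
$$W_e=\frac{\mathsf U^{(0)}_e}{p_0\mu},\qquad \eta_e=\eta_0:=p_0\mu^2.$$
For graph links of type $t$, set
$$W_e=\frac{2\cdot\mathbb 1\{e\in G_t\}-\alpha_t-\beta_t}{\alpha_t-\beta_t},\qquad \eta_e=\frac{I_t}{s_t}.$$
NEST ignores these graph links if $I_t=0$. The $W_e$ are independent. Since $\alpha_t/\beta_t\to1$,
$$\mathbb EW_e=X_e,\qquad \mathbb EW_e^2=(1+o(1))/\eta_e.\tag{3}$$

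A word in the letters $\uparrow,\downarrow,\circ$ is *balanced* if its arrows form correctly nested brackets, with $\uparrow$ opening. Matched arrows are called *partners*. A path *fits* a balanced word if

- its $\circ$ steps are graph links and its arrow steps are rating links, and
- every $\downarrow$ step ends in the cluster where its partner started.

By induction, such a path starts and ends in the same cluster, and partners use the same table entry. Hence every fitting path $P$ from user $x$ to user $y$ satisfies
$$\prod_{e\in P}X_e=u_xu_y,\tag{4}$$
whatever the table is.

Let $L=\Theta(\log n)$ be given by Lemma 1 below. Let $\mathcal W$ consist of the words $\uparrow\omega_1\downarrow\uparrow\omega_2\downarrow$, where $\omega_1,\omega_2$ are balanced and have length $L-2$. For distinct users $x,y$ in one cluster, define
$$T_{xy}=\sum_{\omega\in\mathcal W}\ \sum_{P}\ \prod_{e\in P}\eta_eW_e,\tag{5}$$
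where $P$ ranges over self-avoiding paths from $x$ to $y$ that fit $\omega$.

*Stage 1 (Recovery of clusters).* Recover $\sigma$ and $\tau$ from the graphs.

*Stage 2 (Nested paths).* In each user cluster, let $x$ be the first member. Set $\hat u_x=1$ and $\hat u_y=\operatorname{sign}\widehat T_{xy}$ for the other members, where $\widehat T$ approximates $T$ as described below.

*Stage 3 (Spectral refinement).* For each item cluster $\mathcal I_b$, form the matrix
$$A_{ja}=\sum_{i\in\mathcal U_a}\hat u_i\mathsf U^{(1)}_{ij},\qquad j\in\mathcal I_b,\ a\in[k_1].\tag{6}$$
Let $\hat v$ on $\mathcal I_b$ be the signs of its top left singular vector. Then exchange the roles of users and items, and recompute $\hat u$ from $\hat v$ and $\mathsf U^{(2)}$.

*Stage 4 (Table estimation and local refinement).* Compute
$$\hat z_{ab}=\operatorname{sign}\sum_{i\in\mathcal U_a,\,j\in\mathcal I_b}\hat u_i\mathsf U^{(3)}_{ij}\hat v_j,$$
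$$\tilde u_i=\operatorname{sign}\sum_j\mathsf U^{(4)}_{ij}\hat z_{\sigma(i)\tau(j)}\hat v_j,\qquad
\tilde v_j=\operatorname{sign}\sum_i\hat u_i\hat z_{\sigma(i)\tau(j)}\mathsf U^{(4)}_{ij}.$$
Output $\widehat{\mathsf N}_{ij}=\tilde u_i\hat z_{\sigma(i)\tau(j)}\tilde v_j$.

### C. Computational complexity

Color the nodes independently and uniformly with $2L+1$ colors. A self-avoiding path of length $2L$ receives distinct colors with probability $\varkappa\ge e^{-2L-1}$. Let $T^{\rm col}_{xy}$ be the part of (5) that comes from such paths.

For two nodes in one cluster and a color set $\mathcal S$, we tabulate the sum of $\prod\eta_eW_e$ over balanced words and fitting paths between them that use each color of $\mathcal S$ once and no other color. A nonempty balanced word is uniquely of the form $\circ\,\omega$ or $\uparrow\omega\downarrow\omega'$, with $\omega,\omega'$ balanced. Each tabulated value is therefore obtained from values for smaller color sets, by summing over at most three intermediate nodes and a split of $\mathcal S$. A final sum of products of two values gives $T_{xy}^{\rm col}$. This takes time $2^{O(L)}n^{O(1)}$.

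We let $\widehat T_{xy}$ be the average of $T_{xy}^{\rm col}/\varkappa$ over $\lceil n/\varkappa\rceil$ independent colorings. Since $L=O(\log n)$, NEST runs in polynomial time, with an exponent that depends on $\epsilon$, $I_1$ and $I_2$.

## IV. Theoretical guarantees and lower bounds

### A. The signed model

**Theorem 1 (Performance of NEST).** Let $k\ge(\log n)^{24}$. For any $\epsilon>0$, if $mnp\ge(1+\epsilon)S^*$, then NEST achieves exact recovery in polynomial time.

For the converse, define
$$S(D)=\frac{\sqrt{mn\,k_1k_2\,(1-I_1)(1-I_2)}}{\mu^2\,(\sqrt{k_1}+\sqrt{k_2}+\sqrt D)}.$$
Note that $S(D)=(1-o(1))S^*$ whenever $D=o(k)$.

**Theorem 2 (Impossibility for polynomials).** For any $\epsilon>0$ and $D=D(n)\ge1$, if $mnp\le(1-\epsilon)S(D+1)$, then every estimator of degree $D$ has $\mathrm{MSE}\ge1-Ck/n$, on average over uniformly random $(u,v,z)$.

**Theorem 3 (More time, or a known table).** Let $1\le r\le\min\{k_1,k_2\}$. If
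$$mnp\ge C\,(nk/r+k^2)\log n,\tag{7}$$
then exact recovery is possible in time $2^{r^2}n^{O(1)}$. In particular, $C(n+k^2)\log n$ ratings suffice with unlimited time. They suffice in polynomial time if the table entry of each pair of clusters is given.

**Remark 1.**

1. The transition is all-or-nothing. Just below $S^*$, polynomials of degree $o(k)$ do asymptotically no better than the zero estimator, whose MSE is 1. Just above it, NEST recovers every entry.
2. The two graphs reinforce each other. Their qualities enter (1) as a product, whereas the bounds of [2], [3] are maxima of separate terms. The two partitions also cooperate. When $I_1=I_2=0$, the rows of one user cluster reach their own Kesten–Stigum threshold at $mnp=\sqrt{mnk_1}/\mu^2$ (cf. [18]). For $k_1=k_2$, NEST needs half as many ratings.
3. The constant has a simple interpretation. Walks on the complete bipartite graph of clusters grow at rate $\sqrt{k_1k_2}$. NEST uses those that close up on its universal covering tree. These grow at that tree's spectral radius in the sense of Kesten [23], which is about $\sqrt{k_1}+\sqrt{k_2}$.
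4. For $k\le\sqrt n$ and $D=r^2\ge k$, Theorems 2 and 3 both give $nk/\sqrt D$, up to a factor $O(\log n)$.

### B. The general model

Define
$$\Delta_{\rm stat}=\frac{nh+h^2k^2}{mnp},\qquad \Delta_{\rm eff}=\frac{nh\sqrt k+h^2k^2}{mnp}.$$

**Theorem 4.** Let $1\le h\le\min\{s_1,s_2\}$ and $p\le k^{-1/2}$. In the worst case over $\mathcal M_h$:

(a) some estimator has $\mathrm{MSE}\le C\Delta_{\rm stat}\log n$;

(b) a polynomial-time estimator has $\mathrm{MSE}\le C\Delta_{\rm eff}\log n$;

(c) every estimator of degree $k$ has $\mathrm{MSE}\ge c\min\{\Delta_{\rm eff},1/\log n\}$.

The estimators in (a) and (b) are given the clusters. Using recovered clusters and clipping to $[-1,1]$ adds at most four times the failure probability of Stage 1.

**Remark 2.** A matrix in $\mathcal M_h$ can have rank of order $hk$, and a generic matrix of that rank has about $nhk$ degrees of freedom. When $hk^2\le n$, the structure revealed by the graphs reduces this number by a factor $k$. Theorem 4 shows that efficient estimators gain the square root of this factor, and that low-degree estimators gain no more, up to logarithms.

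## V. Proof of Theorem 1

**Analysis of Stage 1.** By assumption, the algorithm agrees w.h.p. with the version that is given the true clusters. We analyze that version.

**Analysis of Stage 2.** We first express (5) as an average over random paths. Put
$$\Gamma=\eta_0\sqrt{s_1s_2}\,(\sqrt{k_1}+\sqrt{k_2})=(1+\epsilon/2)\sqrt{(1-I_1)(1-I_2)}.$$
The larger root $\rho$ of $(\rho-I_1)(\rho-I_2)=\Gamma^2$ is a constant greater than 1. Write $\bar t=3-t$ and $\chi_t=\sqrt{k_t}/(\sqrt{k_1}+\sqrt{k_2})$.

Consider a Markov chain that starts at type 1 and changes type after every arrow. At type $t$, it emits letters with probabilities
$$q_t(\circ)=\frac{I_t}{\rho},\qquad q_t(\uparrow)=\Big(1-\frac{I_t}\rho\Big)\chi_{\bar t},\qquad q_t(\downarrow)=\Big(1-\frac{I_t}\rho\Big)\chi_t.$$
These satisfy
$$\rho\,q_t(\circ)=I_t,\qquad \rho^2q_{\bar t}(\uparrow)\,q_t(\downarrow)=\eta_0^2s_1s_2k_t.\tag{8}$$
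Let $\pi$ be the probability that the first $2L$ letters form a word in $\mathcal W$.

**Lemma 1.** One can compute in polynomial time an $L\in[4\log n/\log\rho,\ C\log n]$ with $\pi\ge cL^{-5}$.

*Proof.* See Appendix A. ∎

Fix $x,y$, and draw $\omega$ from the chain conditioned on $\mathcal W$. Each $\uparrow$ step enters an independent uniform cluster of the appropriate type, and the other steps enter their forced clusters. Given the clusters, choose the $2L-1$ interior nodes independently and uniformly within them. The endpoints are $x$ and $y$. Call the resulting sequence $P$, and let $\nu$ be the law of $(\omega,P)$.

By (8), every pair appearing in (5) has probability $s_1\pi^{-1}\rho^{-2L}\prod_{e\in P}\eta_e$. Hence
$$\bar T:=\frac{s_1T_{xy}}{\pi\rho^{2L}}=\mathbb E_\nu\Big[\mathbb 1\{P\text{ is self-avoiding}\}\prod_{e\in P}W_e\Big].$$

**Lemma 2.** $\mathbb E\bar T=(1-o(1))u_xu_y$ and $\operatorname{Var}\bar T=O(1/\log n)$.

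*Proof.* The sequence $P$ is self-avoiding with probability $1-O(L^2/s)$, so (4) gives the mean. For independent copies $(\omega,P)$ and $(\omega',P')$, it also gives
$$\operatorname{Var}\bar T\le\mathbb E_{\nu\otimes\nu}\Big[\mathbb 1\{P,P'\text{ are self-avoiding and share a link}\}\prod_{e\in P\cap P'}\mathbb EW_e^2\Big].\tag{9}$$

The shared links form node-disjoint segments. Their *pattern* records the positions of these segments in both paths and their relative directions. A segment containing $x$ is a common prefix, and one containing $y$ is a common suffix.

Let $\ell$ be the number of shared links, and let $d$ be the number of segments containing neither endpoint. When $P=P'$, set $d=-1$ instead. For each $d\ge0$, there are at most $4L^2(16L^3)^d$ patterns.

Fix $\omega$, $\omega'$ and a pattern in which identified positions have equal types. Call a shared arrow step *good* if its partners in $\omega$ and in $\omega'$ are the same shared step, and *bad* otherwise. Good steps come in pairs. Let $g_t$ count the good pairs whose $\uparrow$ step in $\omega'$ enters type $t$, and let $B$ be the set of bad steps. Appendix B proves that
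$$\mathbb P(\text{identified positions have equal clusters})\le k_1^{-g_1}k_2^{-g_2}\min\{k_1,k_2\}^{-3|B|/4}.\tag{10}$$

Given this event, each identified pair of interior positions of type $t$ holds the same node with probability $1/s_t$, independently. The product of these probabilities is at most
$$C^{d+2}s^{-d}\prod_{\text{shared links}}(s_ts_{t'})^{-1/2},$$
where $t,t'$ are the types of the two ends of the link.

Multiply this bound by (10) and by the second moments in (9). By (3) and (8), the result is at most $C^{d+2}s^{-d}$ times the product of the following factors:

- $(1+o(1))/(\rho\,q_t(\circ))$ for each shared graph link of type $t$;
- $(1+o(1))/(\rho^2q_{\bar t}(\uparrow)q_t(\downarrow))$ for each good pair counted by $g_t$;
- $Ck^{-1/4}$ for each bad step.

Now fix $\omega$, the pattern and $B$, and sum over $\omega'$. Every shared step outside $B$ has a prescribed starting type and a prescribed letter in $\omega'$. Indeed, $\omega$ and the pattern determine the types and the good pairs, and the step of a good pair that comes first in $P'$ must be $\uparrow$.

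By the Markov property, these prescriptions have probability at most $\pi^{-1}$ times the product of the corresponding $q$'s. This cancels the $q$'s in the list above. Summing over $B$ and averaging over $\omega$, we find that one pattern contributes at most
$$\pi^{-1}C^{d+2}s^{-d}\Big(\frac{1+o(1)}\rho+Ck^{-1/4}\Big)^{\ell}\le L^5C^{d+3}s^{-d}\rho^{-\ell/2}.$$
If a specified step is necessarily bad, the bound gains a factor $Ck^{-1/4}$. There are three cases.

1. Patterns with $d\ge1$ contribute $O(L^{10}/s)$ in total.
2. Patterns with $d\le0$ and $\ell\ge L$ contribute $O(L^7s\rho^{-L/2})=O(L^7/n)$.
3. For $d=0$ and $1\le\ell<L$, there are at most $\ell+1$ patterns. The first or the last step is shared. Its partner is step $L$ or $L+1$, which is not shared, so that step is bad. These patterns contribute $O(L^5k^{-1/4})$ in total.

Each contribution is $O(1/\log n)$. ∎

By (3) and (4), any two summands of (5) have a product with nonnegative expectation. Thus $\mathbb E(T_{xy}^{\rm col})^2\le\varkappa\,\mathbb ET_{xy}^2$, and consequently $\mathbb E(\widehat T_{xy}-T_{xy})^2\le\mathbb ET_{xy}^2/n$. Lemma 2 and Chebyshev's inequality now give $\mathbb P(\hat u_y\ne u_xu_y)=O(1/\log n)$.

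Call an estimate *accurate* on a cluster if, up to one sign for that cluster, at most a quarter of its entries there are wrong. By Markov's inequality, Stage 2 makes fewer than $n/8$ errors w.h.p. It is therefore accurate on at least half of the user clusters.

**Analysis of Stages 3 and 4.** We state this step in a form that also serves for Theorem 3.

**Lemma 3.** Suppose $\hat u$ is computed from the graphs, $\mathsf U^{(0)}$ and independent randomness. Suppose it is w.h.p. accurate on at least half of $r$ specified user clusters, and restrict the columns of (6) to those clusters. If (2) holds w.h.p. and $mnp'\ge C(nk/r+k^2)\log n$, then Stages 3 and 4 output $\mathsf N$ w.h.p.

*Proof.* See Appendix C. ∎

**The overall success probability.** In the stated range of $k$, we have $mnp'\asymp n\sqrt k\gg(n+k^2)\log n$. Lemma 3 therefore applies with $r=k$. All the estimates are uniform in $(u,v,z)$, which proves Theorem 1. ∎

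## VI. Proof of Theorem 2

The proof replaces noise by erasures, and then bounds the probability that a few unerased links determine an entry.

**Lemma 4 (Percolation bound for polynomials).** Let $\xi$ be a vector of independent uniform signs, and let $X_0$ and $(X_e)$ be products of its coordinates. Given $\xi$, let the $W_e$ be independent, with means $X_e$ and second moments at least $1/\eta_e$, where $\eta_e\in(0,1]$. Declare each $e$ *open* independently with probability $\eta_e$. Call $F$ a *certificate* if $\prod_{e\in F}X_e=X_0$ identically in $\xi$. Then every multilinear polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(W)-X_0)^2\ge1-\mathbb P(\text{some certificate of size at most }D\text{ is open}).$$

*Proof.* Expanding $f$ around $X$ gives
$$\mathbb E[(f(W)-X_0)^2\mid\xi]=(f(X)-X_0)^2+\sum_{F\ne\emptyset}(\partial_Ff(X))^2\prod_{e\in F}\operatorname{Var}(W_e\mid\xi).$$
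The variables $W'_e=X_e\mathbb 1\{e\text{ open}\}/\eta_e$ have the same conditional means and no larger conditional variances. Replacing $W$ by $W'$ therefore does not increase the error.

Given the open set, $f(W')$ is a linear combination of products $\prod_{e\in F}X_e$, with $F$ open and $|F|\le D$. If no such $F$ is a certificate, all these products are orthogonal to $X_0$, and the conditional error is at least 1. ∎

**Lemma 5.** In the signed model, let rating links be open with probability $\eta$, and graph links of type $t$ with probability $J_t/s_t$, where $J_t\le1-c$. Put
$$\lambda=\eta\sqrt{\frac{s_1s_2}{(1-J_1)(1-J_2)}},\qquad R=\sqrt{k_1}+\sqrt{k_2}+\sqrt{D+1}.$$
If $\lambda R\le\kappa$ for a constant $\kappa<1$, then $\mathsf N_{ij}$ has an open certificate of size at most $D$ with probability at most $C/s$.

*Proof.* Let $(a,b)=(\sigma(i),\tau(j))$, and consider a minimal certificate. It has odd degree at $i$ and $j$, and even degree elsewhere. It uses $z_{ab}$ an odd number of times and every other table entry an even number of times.

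The certificate thus splits into a path from $i$ to $j$ and $r\ge0$ cycles, all link-disjoint. By minimality, each cycle uses some table entry an odd number of times. Choose a direction and a starting rating link for each cycle.

The rating links of each piece trace a walk on the complete bipartite graph of clusters. We sum the probabilities of all pieces with a given walk. One visit to a cluster of type $t$, with any number $d$ of graph links, contributes at most
$$\sum_{d\ge0}s_t^{d+1}(J_t/s_t)^d=\frac{s_t}{1-J_t}.$$
A closed walk of length $\ell$ therefore has weight at most $\lambda^\ell$. The walk of the path has weight at most $C\lambda^\ell/s$, because two nodes are fixed. The probability in the lemma is consequently at most
$$\frac Cs\sum_{r\ge0}\frac1{r!}\sum_{\ell_0+\dots+\ell_r\le D}\lambda^{\ell_0+\dots+\ell_r}K(\ell_0,\dots,\ell_r),\tag{11}$$
where $K$ counts ordered tuples of cluster walks with these positive lengths and the parity properties above.

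Let $G$ be a $k_1\times k_2$ matrix of independent standard Gaussians, and let $A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. We claim that
$$K\le\mathbb E\Big[G_{ab}\,(A^{\ell_0})_{a,k_1+b}\prod_{l=1}^r\big(\operatorname{tr}A^{\ell_l}-\mathbb E\operatorname{tr}A^{\ell_l}\big)\Big].\tag{12}$$
To see this, expand the right side over tuples of walks. By Wick's formula and inclusion–exclusion, a tuple contributes the number of pairings of equal Gaussian factors in which no closed walk is paired entirely within itself. This number is always nonnegative. For a tuple counted by $K$ it is at least 1, since all total multiplicities are even while each closed walk has an odd multiplicity.

We use two standard Gaussian inequalities. First, $\mathbb P(\|G\|>\sqrt{k_1}+\sqrt{k_2}+x)\le e^{-x^2/2}$ [24]. It follows that $(\mathbb E\|G\|^q)^{1/q}\le R$ for $2\le q\le D+1$. Second, for polynomials $\phi$ and $w\ge1$, the Maurey–Pisier inequality [25] gives
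$$\|\phi-\mathbb E\phi\|_{L^w}\le C\sqrt w\,\big\||\nabla\phi|\big\|_{L^w}.$$

Take $q=1+\ell_0+\dots+\ell_r$. Closed walks have even length $\ell$, and then $|\nabla\operatorname{tr}A^\ell|\le2\ell\sqrt{k_1}\|G\|^{\ell-1}$. Since $\sqrt{k_1}\le R$,
$$\|\operatorname{tr}A^\ell-\mathbb E\operatorname{tr}A^\ell\|_{L^{q/\ell}}\le C\sqrt{q\ell}\,R^\ell.$$
Hölder's inequality in (12), with exponents $q,q/\ell_0,\dots,q/\ell_r$, now yields
$$\lambda^{q-1}K\le C^rq^{(r+1)/2}\kappa^{q-1}\prod_{l\ge1}\sqrt{\ell_l}.$$
Finally, $q^{(r+1)/2}\kappa^{(q-1)/2}\le(C(r+1))^{(r+1)/2}$ and $\sum_\ell\sqrt\ell\,\kappa^{\ell/2}\le C$. Hence (11) is at most
$$\frac Cs\sum_{r\ge0}\frac{C^{r+1}(r+1)^{(r+1)/2}}{r!}=O(1/s).\qquad∎$$

To prove Theorem 2, condition on the observed positions and on all edge indicators whose law does not depend on the signs. Each remaining observation takes two values, so the estimator may be taken to be multilinear.

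Apply Lemma 4 with $\xi=(u,v,z)$ and $X_0=\mathsf N_{ij}$. For an observed rating, use $W_e=V_e/\mu$ and $\eta_e=\mu^2$. For a graph link, use the $W_e$ of Section III. Its second moment is $(1+o(1))(\sqrt{\alpha_t}-\sqrt{\beta_t})^{-2}$, so we may take $\eta_e=J_t/s_t$ with $J_t\to I_t$.

After averaging over the observed positions, rating links are open independently with probability $p\mu^2$. The hypothesis gives $\lambda R\le1-\epsilon+o(1)$, and Lemma 5 completes the proof. ∎

## VII. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

Discard ratings until (7) is an equality, and split the rest into five parts of equal rate $p'$. Select $r$ user clusters and $r$ item clusters. For each of the $2^{r^2}$ guesses of their subtable, multiply the corresponding submatrix of $\mathsf U^{(0)}$ blockwise by the guess. Let $\hat u$ be the signs of its top left singular vector.

For the correct guess, this matrix has mean $p'\mu\,uv^\top$ on the selected nodes, with norm of order $p'rs$. By the matrix Bernstein inequality [26], its deviation is w.h.p. at most $C(\sqrt{p'rs\log n}+\log n)$. Condition (7) makes the ratio as small as we wish. By Wedin's theorem, at most one eighth of the signs are then wrong, up to a global sign. So $\hat u$ is accurate on at least half of the selected clusters.

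Run Stages 3 and 4 for every guess. By Lemma 3, one of the candidates is $\mathsf N$ w.h.p. Output the candidate that agrees with the most observed ratings. It remains to show that $\mathsf N$ beats every other matrix $\mathsf N'$ of the signed model.

The entrywise product of $\mathsf N$ and $\mathsf N'$ is again a signed matrix. Represent it by signs $(\bar u,\bar v,\bar z)$ with at most half of each cluster negative, and let $t\ge1$ be the total number of negative signs. Consider a block whose clusters have negative fractions $x,y\le1/2$. The fraction of its entries on which $\mathsf N'\ne\mathsf N$ is $x+y-2xy\ge\max\{x,y\}$ if $\bar z_{ab}=1$, and at least $1/2$ otherwise.

Hence the matrices differ in $w\ge ct\min\{n,s^2\}$ entries. By the Chernoff bound, $\mathsf N'$ ties or wins with probability at most
$$\big(1-p+2p\sqrt{\theta(1-\theta)}\big)^w\le e^{-cpw}.$$
There are at most $(n+m+k_1k_2)^t$ matrices for each $t$, so (7) makes the union bound vanish.

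If the table is given, take $r=\min\{k_1,k_2\}$ and use only the correct guess. ∎

### B. Proof of Theorem 4

**Part (a).** In each user cluster, choose a basis of rows with maximal volume. By Cramer's rule, every row of the cluster is a combination of these with coefficients in $[-1,1]$. Doing the same for columns gives $\mathsf N_{ij}=u_i^\top Z_{\sigma(i)\tau(j)}v_j$, with $u_i,v_j\in[-1,1]^h$ and $Z_{ab}\in[-1,1]^{h\times h}$.

Round these parameters to multiples of $n^{-4}$, and clip the resulting entries to $[-1,1]$. This gives a set $\mathcal C$ that approximates $\mathcal M_h$ entrywise within $O(n^{-2})$, with $\log|\mathcal C|\le C(nh+h^2k^2)\log n$. We use least squares over $\mathcal C$.

The excess loss of a candidate $\mathsf N'$ over $\mathsf N$ is a sum of bounded independent terms. Its mean is $p\|\mathsf N'-\mathsf N\|_F^2$, and its variance is at most 16 times that mean. By Bernstein's inequality, with probability $1-n^{-2}$, every excess loss differs from its mean by at most half the mean plus $C\log(n|\mathcal C|)$. The minimizer then satisfies $p\|\widehat{\mathsf N}-\mathsf N\|_F^2\le C\log(n|\mathcal C|)$, which proves (a).

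**Part (b).** We may assume $np\ge\sqrt k\log n$, since otherwise the zero estimator suffices. Split the ratings into two parts of rate $p/2$, and rescale them to unbiased estimates $Y,Y'$ of $\mathsf N$.

For each user cluster $a$, let $Y_a$ contain its rows, and let $H_a$ be $Y_aY_a^\top$ with the diagonal set to zero. Let $P_a$ project onto the eigenvectors of the $h$ largest eigenvalues of $H_a$. Put $P=\bigoplus_aP_a$, define $Q$ in the same way for items, and output $PY'Q$.

We use the following inequality [27]. For independent centered matrices $S_l$ of dimensions $O(n)$,
$$\mathbb E\Big\|\sum_lS_l\Big\|^2\le C\mathsf v\log n+C(\log n)^2\,\mathbb E\max_l\|S_l\|^2,\tag{13}$$
where $\mathsf v=\max\{\|\sum_l\mathbb ES_lS_l^\top\|,\|\sum_l\mathbb ES_l^\top S_l\|\}$.

Fix $a$, and write $Y_a=M+E$ with $M=\mathbb EY_a$. Let $\Pi$ project onto the row space of $M$. Writing $\operatorname{off}$ for the off-diagonal part, put
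$$\zeta=2\|E\Pi\|^2+\|\operatorname{off}(EE^\top)\|+\|\operatorname{diag}(MM^\top+2ME^\top)\|.$$
Every unit vector $x$ satisfies
$$\big|x^\top H_ax-\|M^\top x\|^2\big|\le\tfrac12\|M^\top x\|^2+\zeta.$$
Since $M$ has rank at most $h$, at most $h$ eigenvalues of $H_a$ exceed $\zeta$. Thus $\|M^\top x\|^2\le4\zeta$ for unit vectors $x\in\ker P_a$, and so $\|M-P_aM\|_F^2\le4h\zeta$.

We bound the three terms of $\zeta$ in expectation.

- For $E\Pi$, apply (13) over entries. Here $\mathsf v\le Cs/p$ and $\|S_l\|\le C/p$.
- For $\operatorname{off}(EE^\top)$, apply (13) over columns. Here $\mathsf v\le Cms/p^2$ and $\|S_j\|\le C(s+d_j/p^2)$, where $d_j$ counts the observations in column $j$ of $Y_a$. Binomial tails give $\mathbb E\max_jd_j^2\le C(sp+\log n)^2$.
- The diagonal term has expectation $O(m)$, since the largest number of observations in a row has expectation $O(mp)$.

Using $\sqrt k\log n/n\le p\le k^{-1/2}$, we obtain
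$$\mathbb E\zeta\le C\Big(\frac{\sqrt{ms}\,\log n}{p}+\frac{(\log n)^2}{p^2}+m\Big)\le\frac{Cn\log n}{p\sqrt k}.$$
Summing over the clusters on both sides gives
$$\mathbb E\|\mathsf N-P\mathsf NQ\|_F^2\le Cnh\sqrt k\,(\log n)/p.$$

Given the first part, $Y'$ has independent entries of variance at most $C/p$. Their fluctuation contributes at most $Ch^2k^2/p$ after projection. The conditional mean of $Y'$ is $\mathsf N+B$, where
$$B_{ij}=\mathsf N_{ij}\,\frac{p/2-\mathbb 1\{(i,j)\text{ is in the first part}\}}{1-p/2}.$$
By (13), $\mathbb E\|PBQ\|_F^2\le hk\,\mathbb E\|B\|^2\le Chk\,np\log n\le Cnh\sqrt k\log n$. Adding the three errors proves (b).

**Part (c).** We take ratings in $\{\pm1\}$ and treat the two terms of $\Delta_{\rm eff}$ separately.

For the first term, let $\mathsf N=\psi\sum_{l=1}^h\mathsf N^{(l)}$, where the layers $\mathsf N^{(l)}$ are independent uniform signed matrices and
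$$\psi^2=c_0\min\Big\{\frac{\sqrt k}{np},\frac1{h\log n}\Big\}$$
for a small constant $c_0$. Let $\mathcal E_l$ be the event that all entries of $\mathsf N^{-l}:=\mathsf N-\psi\mathsf N^{(l)}$ lie in $[-1/2,1/2]$. Hoeffding's inequality gives $\mathbb P(\mathcal E_l)\ge1-n^{-3}$. On $\mathcal E=\bigcup_l\mathcal E_l$, we have $\mathsf N\in\mathcal M_h$.

Fix an entry $(i,j)$ with estimate $f$, and put $\varrho^2=\mathbb E[\mathbb 1_{\mathcal E}(f-\mathsf N_{ij})^2]$. Condition on the layers other than $l$, and suppose $\mathcal E_l$ holds. The variables $(V_e-\mathsf N_e^{-l})/\psi$ have means $\mathsf N_e^{(l)}$ and second moments at least $1/(3\psi^2)$.

Apply Lemmas 4 and 5 with $\eta=3\psi^2p$, $J_t=0$ and $D=k$. For small $c_0$, we have $\lambda R\le1/2$. Thus every polynomial $g$ of degree $k$ has error at least $1-C/s$ for $\mathsf N_{ij}^{(l)}$. Applying this to multiples of $g$ gives, conditionally,
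$$|\mathbb E[g\,\mathsf N_{ij}^{(l)}]|\le Cs^{-1/2}\|g\|_{L^2}.$$

Use this with $g=f-\mathsf N_{ij}^{-l}$, and set $\Phi=\sum_l\mathbb 1_{\mathcal E_l}\mathsf N_{ij}^{(l)}$. Then $\mathbb E\Phi^2\le2h$, and Cauchy–Schwarz yields
$$\sqrt{2h}\,\varrho\ge\mathbb E[\Phi(\mathsf N_{ij}-f)]\ge h\big[\psi(1-n^{-3})-Cs^{-1/2}(\varrho+\psi)\big].$$
Since $h\le s$ and $s\to\infty$, it follows that $\varrho^2\ge ch\psi^2$. Averaging over entries gives a worst-case MSE of at least $c\min\{h\sqrt k/(np),1/\log n\}$.

For the second term, split every cluster into $h$ nearly equal parts. Give each resulting block an independent uniform value $\pm\psi$, now with $\psi^2=c_0\min\{1,h^2k^2/(mnp)\}$. This matrix lies in $\mathcal M_h$. A certificate for an entry must contain a link in its block. That block has an open link with probability at most $12\psi^2ps_1s_2/h^2\le1/2$. Lemma 4 gives $\mathrm{MSE}\ge\psi^2/2$, which completes the proof. ∎

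## Appendix A: Proof of Lemma 1

Let the *height* of a word be its number of $\uparrow$'s minus its number of $\downarrow$'s. Observed after every second arrow, half the height is a lazy symmetric random walk. It moves in each direction with probability $\chi_1\chi_2\in[c,1/4]$.

Put $r=\lceil2\log n/\log\rho\rceil$. By the ballot theorem and the local limit theorem, with probability at least $cr^{-3/2}$ this walk is positive at times $1,\dots,r-1$ and zero at time $r$. In that event, the first arrow is the partner of arrow $2r$.

The numbers of $\circ$'s between arrows are geometric with bounded means, and are independent of the arrow directions. So with probability at least $c$, no $\circ$ precedes the first arrow and at most $Cr$ precede arrow $2r$.

By pigeonhole, there is an $L\in[2r,Cr]$ such that the first $L$ letters have the form $\uparrow\omega\downarrow$, with $\omega$ balanced, with probability at least $cr^{-5/2}$. The square of this probability is $\pi$. A recursion over length and height computes it for every $L$ in this range. ∎

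## Appendix B: Proof of (10)

A balanced word describes a traversal of a rooted tree: $\uparrow$ creates a child, $\downarrow$ returns to the parent, and $\circ$ stays in place. Under $\nu$, the non-root vertices carry independent uniform clusters of their types.

In the tree of $\omega$, let $F$ be the forest consisting of the root and of all vertices and edges visited by shared steps. Define $F'$ similarly for $\omega'$. Identify the two roots, and identify the vertices and edges that the pattern matches. Call the resulting multigraph $Q$.

Let $n_t(\cdot)$ count non-root vertices of type $t$. The probability in (10) equals $k_1^{-r_1}k_2^{-r_2}$, where
$$r_t=n_t(F)+n_t(F')-n_t(Q).$$
The forest $F$ maps onto $Q$, so $r_t\ge n_t(F')\ge g_t$. For the same reason, $Q$ has no more components than $F$. In any graph, the number of vertices is at most the number of edges plus the number of components, with equality for forests. Writing $e(\cdot)$ for the number of edges, we obtain
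$$r_1+r_2\ge e(F)+e(F')-e(Q).\tag{14}$$

The partner relations of $\omega$ and $\omega'$ are two partial matchings on the shared arrow steps. Each component of their union corresponds to one edge of $Q$. A component with $w$ steps contributes $w$ to the right side of (14) if it is a path, and $w-1$ if it is a cycle.

The cycles with $w=2$ are exactly the good pairs, and each contributes 1. All other cycles have $w\ge4$, so every other component contributes at least $3w/4$. Thus $r_1+r_2\ge g_1+g_2+3|B|/4$. Together with $r_t\ge g_t$, this proves (10). ∎

## Appendix C: Proof of Lemma 3

The hypothesis gives $p's\min\{s,r\}\ge C_0\log n$, where $C_0$ can be taken as large as needed. At each step, we condition on the earlier parts.

Put $w_a=\sum_{i\in\mathcal U_a}\hat u_iu_i$, so that $|w_a|\ge s_1/2$ on accurate clusters. By (2), the matrix (6) satisfies
$$\mathbb EA_{ja}=p''\mu\,(v_jz_{ab}w_a+o(s)).$$
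Its rank-one part has norm at least $cp''s\sqrt{sr}$, and the remainder has norm $o(p''s\sqrt{sr})$. By the matrix Bernstein inequality [26], with probability $1-n^{-2}$,
$$\|A-\mathbb EA\|\le C\big(\sqrt{p''s\max\{s,r\}\log n}+\log n\big).$$
This is at most a fraction $O(C_0^{-1/2})$ of the rank-one part. By Wedin's theorem, the top left singular vector is within distance $1/2$ of $\pm v_{\mathcal I_b}/\sqrt{s_2}$, so its signs are accurate. A union bound makes $\hat v$ accurate on every item cluster. The transposed argument makes the new $\hat u$ accurate on every user cluster.

Reversing all signs in one cluster, together with the corresponding row or column of $z$, leaves $\mathsf N$ unchanged. We may therefore assume that $\hat u$ and $\hat v$ agree with $u$ and $v$ on at least three quarters of every cluster.

By (2), the sum defining $\hat z_{ab}$, multiplied by $z_{ab}$, then has mean at least $cp''s^2$ and variance at most $Cp''s^2$. Bernstein's inequality gives $\mathbb P(\hat z_{ab}\ne z_{ab})\le e^{-cp's^2}$. Given $\hat z=z$, the same argument shows that each $\tilde u_i$ and each $\tilde v_j$ is wrong with probability at most $e^{-cp'n}$. A union bound completes the proof. ∎

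## References

[1] K. Ahn, K. Lee, H. Cha, and C. Suh, "Binary rating estimation with graph side information," *NeurIPS*, 2018.

[2] Q. Zhang, V. Y. F. Tan, and C. Suh, "Community detection and matrix completion with social and item similarity graphs," *IEEE Trans. Signal Process.*, 2021.

[3] Q. Zhang, G. Suh, C. Suh, and V. Y. F. Tan, "MC2G: An efficient algorithm for matrix completion with social and item similarity graphs," arXiv:2006.04373.

[4] A. Elmahdy, J. Ahn, C. Suh, and S. Mohajer, "Matrix completion with hierarchical graph side information," *NeurIPS*, 2020.

[5] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," arXiv:2308.15728.

[6] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," arXiv:2506.13647.

[7] A. Carpentier and N. Verzelen, "The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions," arXiv:2611.25163.

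[8] E. Abbe and C. Sandon, "Recovering communities in the general stochastic block model without knowing the parameters," *NeurIPS*, 2015.

[9] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

[10] P. Raghavendra, S. Rao, and T. Schramm, "Strongly refuting random CSPs below the spectral threshold," *STOC*, 2017.

[11] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[12] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *STOC*, 2025.

[13] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, 2020.

[14] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, 2020.

[15] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," *STOC*, 2014.

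[16] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," *FOCS*, 2017.

[17] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[18] L. Florescu and W. Perkins, "Spectral thresholds in the bipartite stochastic block model," *COLT*, 2016.

[19] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Comm. Pure Appl. Math.*, 2018.

[20] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari, "The quasi-polynomial low-degree conjecture is false," *FOCS*, 2025.

[21] J. Błasiok, P. Lou, A. Rosen, and M. Sudan, "Expanders meet Reed–Muller: Easy instances of noisy k-XOR," arXiv:2604.04188.

[22] Y. Chen, S. Sanghavi, and H. Xu, "Improved graph clustering," *IEEE Trans. Inf. Theory*, 2014; arXiv:1210.3335.

[23] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, 1959.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

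[25] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[27] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.
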